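# Universal Tradeoffs for Online Optimization with Uncertain Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the standard large-market ad allocation problems all have the same tradeoff between following unreliable advice and keeping a worst-case guarantee. A black-box online reduction carries every such guarantee from vertex-weighted matching to AdWords, Display Ads, generalized assignment, concave returns and whole-page optimization. We use it to improve the known tradeoffs, and to obtain the exact tradeoff for all these problems when queries arrive in two batches. For load balancing and resource allocation, we determine exactly how well a randomized algorithm can combine two given algorithms.

## 1 Introduction

An online algorithm rarely works in complete ignorance. It usually has a forecast that is right on most days and badly wrong on a few. Mahdian, Nazerzadeh and Saberi [12] proposed to judge it against two benchmarks at once: an optimistic advisor $\mathcal O$ and a pessimistic algorithm $\mathcal P$. Write $V_{\mathcal A}(I)$ for the expected value of algorithm $\mathcal A$ on instance $I$. The instance is chosen without seeing the algorithm's coins.

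**Definition 1** ([12])**.** *An algorithm $\mathcal H$ for a maximization problem is $(\gamma_p,\gamma_o)$-balanced if $V_{\mathcal H}\ge\max\{\gamma_pV_{\mathcal P},\gamma_oV_{\mathcal O}\}$ on every instance. For a minimization problem the requirement is $V_{\mathcal H}\le\min\{\gamma_pV_{\mathcal P},\gamma_oV_{\mathcal O}\}$.*

The main example in [12] is the AdWords problem [13], with the offline optimum as $\mathcal P$. Advertising has also produced much richer models. An advertiser may keep only its best impressions [7] or have concave returns [6], and a page may carry several interacting ads [5]. All these models have competitive ratio $1-1/e$, and there are now unified proofs of this fact [14, 9].

Those proofs do not say whether the richer models are harder when a different guarantee is wanted. With advice, the models have been analyzed one at a time. Spaeh and Ene [16] used a new argument to reach a tradeoff comparable to that of [12] for Display Ads and generalized assignment. For vertex-weighted matching and AdWords, Choo, Jin and Shin [4] improved on [12], and Lindermayr, Megow and Paul [10] then reached $\gamma_o=1+\gamma_p+\ln(1-\gamma_p)$. Jin and Ma [8] found the exact tradeoff for these two problems when the input comes in two batches.

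Our main result is that none of the richer models is harder. We give an efficient online reduction from all of them to fractional vertex-weighted matching, with arbitrarily small loss (Theorem 1). It treats the matching algorithm as a black box and works for any number of advisors. Consequently all these problems have exactly the same attainable tradeoffs (Theorem 2).

For two batches, this determines the optimal tradeoff of every one of them. For unrestricted arrivals we do not determine the common optimal curve. We do give a matching algorithm that improves on [10] for every $0<\gamma_p<1-1/e$, and the reduction extends it to the whole class. The table shows rounded values of $\gamma_o$.

| $\gamma_p$ | AdWords [12] | AdWords [10] | All problems, this paper | Upper bound [8] |
|---|---|---|---|---|
| 0.5 | 0.717 | 0.807 | 0.835 | 0.914 |
| 0.6 | 0.655 | 0.684 | 0.720 | 0.865 |

The other problems in [12] are load balancing and resource allocation. There $\mathcal O$ and $\mathcal P$ are both online, and [12] shows that the optimal deterministic tradeoff is $(\gamma_p-1)(\gamma_o-1)=1$. Randomized combination of online algorithms was studied up to constant factors by Azar, Broder and Manasse [1]. We show that the optimal randomized tradeoff for both problems is $(\gamma_p-1)(\gamma_o-1)=0.8113\ldots$ (Theorem 10). The algorithm is an application of Wang and Wong's vertex cover algorithm [17], and the main work is the lower bound.

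Section 2 treats ad allocation, and Section 3 treats the minimization problems. The two sections are independent. Routine rounding arguments are in the appendix.

## 2 The Ad Allocation Problem

We work with one problem that contains all the models above.

**Definition 2** (Online ad allocation)**.** *There are $n$ accounts with known budgets $B_i>0$. Query $j$ arrives with a finite menu $S_j\subset\mathbb R_+^n$ that contains $0$ and some nonzero vector. The algorithm irrevocably chooses a vector in $S_j$, or, in the fractional version, in its convex hull. If the chosen vectors sum to $x$, the revenue is*
$$f(x)=\sum_i\min\{B_i,x_i\}.$$
*Each advisor recommends a choice when the query arrives, and its value is $f$ of the sum of its recommendations. Bids are $\eta$-small if $v_i\le\eta B_i$ for every menu vector $v$ and every $i$.*

**AdWords.** Each advertiser is an account, and each menu vector has at most one nonzero entry.

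**Display Ads and Generalized Assignment.** Impressions have sizes and values, and an advertiser of capacity $c$ keeps those of highest value per unit size. In Display Ads all sizes are 1. Let $u_1<u_2<\cdots$ be the possible densities, and let $u_0=0$. We assume they form a known finite set. Densities in any known range can be rounded to powers of $1+\epsilon$, and no guarantee below depends on the range.

Following the layer decomposition of [5], give the advertiser an account of budget $(u_l-u_{l-1})c$ for each $l$. An impression of size $s$ and density $u$ adds $(u_l-u_{l-1})s$ to each account with $u_l\le u$. These accounts sum to the value of the advertiser's best fractional knapsack. Keeping only whole impressions loses a factor of at most $1-\eta$.

**Concave Returns.** A bounded, nondecreasing, piecewise linear concave function that vanishes at 0 is a positive combination of functions $\min\{B,\cdot\}$. Use one account for each term.

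**Whole-Page Optimization.** The menu has one vector for each feasible page, namely the sum of the vectors of its ads.

The target of the reduction is fractional *vertex-weighted matching*. Each offline vertex has a positive weight and a capacity. A query has a supply, which is divided among its neighbors without exceeding their capacities. Each unit earns the weight of the vertex that receives it. Advisors also respect the capacities. In *unit matching*, all supplies and capacities are 1 and the advice is integral, but the algorithm may still be fractional.

**Theorem 1.** *Let $\mathcal A$ be a deterministic online algorithm for vertex-weighted matching, and let $0<\epsilon<1/5$. There is a deterministic online algorithm $\mathcal R(\epsilon)$ for fractional ad allocation that, on any instance $I$, runs $\mathcal A$ on a matching instance $I'$ such that*

1. *$\mathrm{OPT}(I')\ge \mathrm{OPT}(I)$;*
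2. *every advisor has the same value in $I'$ as in $I$;*
3. *$V_{\mathcal R(\epsilon)}(I)\ge(1-5\epsilon)V_{\mathcal A}(I')$.*

*If no bid exceeds its budget, then $I'$ has $\mathrm{poly}(n,1/\epsilon)$ offline vertices and $\mathrm{poly}(n,1/\epsilon)$ queries per query of $I$.*

Suppose there are advisors $\mathcal O_1,\dots,\mathcal O_k$. Call $(\gamma_0,\dots,\gamma_k)$ *attainable* for a problem if, for every $\epsilon>0$, some randomized algorithm always earns at least
$$(1-\epsilon)\max\{\gamma_0\mathrm{OPT},\gamma_1V_{\mathcal O_1},\dots,\gamma_kV_{\mathcal O_k}\}$$
in expectation. When queries are indivisible, we require this only for $\eta$-small bids, where $\eta$ may depend on $\epsilon$.

**Theorem 2.** *Unit matching, AdWords, Display Ads, generalized assignment, concave returns, whole-page optimization and the problem of Definition 2 all have the same attainable tuples. The same is true when queries arrive in any fixed number of batches.*

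### 2.1 The reduction

The reduction puts a price $p_i$ on each account. It replaces a menu by the larger set of all vectors that cost no more than the most expensive menu vector. Algorithm $\mathcal A$ may then earn revenue on an account that the real menu cannot serve. When this happens the price of that account rises, and the real allocation favors it until it catches up. This use of prices is in the spirit of Blackwell [2] and of Plotkin, Shmoys and Tardos [15].

A matching instance cannot express changing prices directly, since its weights are fixed. We therefore spread each account over a long geometric ladder of weights. A change of price only shifts which rungs are adjacent to which queries.

Let $\lambda=1+\epsilon$, $K=\lceil\log_\lambda(1/\epsilon)\rceil$ and $N=\lceil K/\epsilon\rceil$. The instance $I'$ has an offline vertex $(i,h)$ for each account $i$ and each $h=0,\dots,N-1$. Its weight is $\lambda^h$ and its capacity is $B_i/(N\lambda^h)$.

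Let $z_i\le B_i$ be the revenue that $\mathcal A$ has earned so far on the vertices of account $i$. The reduction keeps a counter $y_i$, initially 0, and calls account $i$ *live* while $y_i<B_i$. For $\delta>0$ define
$$k_\delta(d)=\min\{K,\max\{0,K-\lfloor d/\delta\rfloor\}\}.$$

> **Algorithm $\mathcal R(\epsilon)$.** When query $j$ arrives:
>
> 1. Let $g_j\in S_j$ maximize $f$. Set $b=\max_{l\le j}f(g_l)$, $\ \delta=\dfrac{\epsilon b}{n(K+1)}$ and $m=\big\lceil\lambda^{K+3}\max_{v\in S_j}\|v\|_1/\delta\big\rceil$.
> 2. Perform $m$ rounds of the following steps.
>    - For live $i$, set $k_i=k_\delta(z_i-\lambda^3y_i)$ and $p_i=\lambda^{-k_i}$. For other $i$, set $p_i=0$.
>    - Let $v\in S_j$ maximize $p\cdot v$, and set $\beta=p\cdot v/m$.
>    - For each level $\ell=-K,\dots,N-1$, send $\mathcal A$ a query of supply $\beta/(N\lambda^\ell)$. Its neighbors are the vertices $(i,h)$ with $i$ live and $h-k_i=\ell$.
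>    - Send $\mathcal A$ a *free* query, adjacent to all vertices of the accounts that are not live. Its supply is their total capacity.
>    - Add $v_i/m$ to $y_i$ for each live $i$.
> 3. Let $x_j$ be the average of the $m$ vectors $v$. Choose $(1-\epsilon)x_j+\epsilon g_j$.

*Figure 1: The reduction from ad allocation to vertex-weighted matching.*

We must also specify the advice in $I'$. Given choices $a_j\in\operatorname{conv}S_j$, define their *translation* as follows. In each round of query $j$, send $a_{j,i}/(mN\lambda^h)$ to vertex $(i,h)$, discarding whatever would exceed its capacity. Use the query of level $h-k_i$ if $i$ is live, and the free query otherwise. This can be done online. Each advisor in $I'$ recommends the translation of its recommendations in $I$.

**Lemma 3.** *The translation is feasible and has revenue $f(\sum_ja_j)$.*

*Proof.* An edge at level $\ell$ satisfies $p_i\lambda^h=\lambda^\ell$, and each account has at most one such edge. The amount taken from the query of level $\ell$ is therefore at most
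$$\sum_i\frac{p_ia_{j,i}}{mN\lambda^\ell}\le\frac{\beta}{N\lambda^\ell}.$$
The free query has enough supply by definition. Vertex $(i,h)$ earns $\frac1N\min\{B_i,\sum_ja_{j,i}\}$. Summing over the vertices proves the claim. □

**Lemma 4.** *Let $x=\sum_jx_j$, and let $b$ have its final value. Then $(1-\epsilon)V_{\mathcal A}(I')\le\lambda^3f(x)+\epsilon b$.*

*Proof.* Put $d_i=z_i-\lambda^3y_i$, and consider the potential
$$\Psi=\sum_i\varphi_\delta(d_i),\qquad \varphi_\delta(d)=\int_0^d\lambda^{-k_\delta(s)}\,ds.$$
It starts at 0. The parameter $\delta$ never decreases, and increasing $\delta$ cannot increase $\varphi_\delta(d)$.

Consider one round. A unit of supply at level $\ell$ adds $\lambda^\ell$ to $p\cdot z$. Hence
$$p\cdot\Delta z\le\frac{N+K}{N}\,\beta\le\lambda\beta,\qquad p\cdot\Delta y=\beta. \tag{1}$$

For a live account, (1) and the choice of $m$ give $\Delta z_i\le\lambda^{K+1}\|v\|_1/m\le\delta$ and $\lambda^3\Delta y_i\le\delta$. Move $d_i$ up by $\Delta z_i$ and then down by $\lambda^3\Delta y_i$. It stays within $\delta$ of its starting point, so the integrand stays between $p_i/\lambda$ and $\lambda p_i$. The live accounts therefore change $\Psi$ by at most
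$$\lambda\,p\cdot\Delta z-\lambda^2\,p\cdot\Delta y\le0.$$

For any other account, $z_i\le B_i\le y_i$ throughout the round. Thus $d_i\le0$, and its term grows by $\lambda^{-K}\Delta z_i\le\epsilon\Delta z_i$. So at the end, $\Psi\le\epsilon\sum_iz_i$.

Now $\varphi_\delta(d)\ge d-K\delta$ for every $d$. Also $y_i\le\min\{B_i,x_i\}+\delta/\lambda^3$, because $y_i\le x_i$ and $y_i$ stops growing once it reaches $B_i$. Therefore
$$\sum_iz_i-\lambda^3f(x)-n(K+1)\delta\le\Psi\le\epsilon\sum_iz_i.$$
The lemma follows, since $\sum_iz_i=V_{\mathcal A}(I')$ and $n(K+1)\delta=\epsilon b$. □

*Proof of Theorem 1.* Parts 1 and 2 are Lemma 3, applied to an optimal solution and to the advisors. The function $f$ is concave and monotone, so $f(\sum_jg_j)\ge b$. By Lemma 4,
$$V_{\mathcal R(\epsilon)}(I)\ge(1-\epsilon)f(x)+\epsilon b\ge(1-\epsilon)^2\lambda^{-3}V_{\mathcal A}(I')\ge(1-5\epsilon)V_{\mathcal A}(I').$$
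If no bid exceeds its budget, then $\|v\|_1=f(v)\le b$ for all $v\in S_j$, and so $m=O(nK/\epsilon^2)$. Each round sends $N+K+1$ queries, and there are $nN$ offline vertices. □

### 2.2 Batches and indivisible queries

Algorithm $\mathcal R(\epsilon)$ consults $\mathcal A$ many times per query, so it does not preserve the number of batches. Running several copies of $\mathcal A$ repairs this.

**Lemma 5.** *Let $\mathcal A$ be a deterministic matching algorithm for $T$ batches. On an ad allocation instance with $T$ batches, one can run $\mathcal A$ online on finitely many instances $I'$ with $T$ batches. Each satisfies parts 1 and 2 of Theorem 1, and the revenue obtained is at least $1-5\epsilon$ times the average of $V_{\mathcal A}(I')$.*

*Proof.* Treat a batch as one query whose menu is the Minkowski sum of its menus. When it arrives, replace each current run of $\mathcal A$ by $m$ copies. In round $r$, give the queries of that round, as a single batch, to the $r$-th copy of every run. Multiply the supplies, and the translated amounts before discarding, by $m$.

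The proof of Lemma 3 applies to every run. Let $z_i$ be the average revenue on account $i$ over all runs. Then (1) and $z_i\le B_i$ still hold, and these are the only facts about $z$ used in Lemma 4. The proof of Theorem 1 now applies unchanged. □

*Proof of Theorem 2.* Suppose a tuple is attainable for unit matching. By Lemma 14 in the appendix, it is attained by deterministic algorithms for vertex-weighted matching. Theorem 1, or Lemma 5 in the case of batches, makes it attainable for fractional ad allocation.

Now round each query independently to a menu vector with the chosen expectation. By Lemma 13, this loses a factor of at most $1-\sqrt\eta$. So the tuple is attainable for Definition 2 and all its special cases.

Conversely, cut each query of a unit matching instance into $1/\eta$ equal queries. The result is an instance of each listed problem, with $\eta$-small bids. An algorithm for that instance gives a fractional algorithm for the original one. □

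Jin and Ma [8] proved that, for unit matching with two batches and one advisor, a pair in $[0,1]^2$ is attainable exactly when
$$\gamma_p\le 3/4\quad\text{and}\quad\sqrt{1-\gamma_p}+\sqrt{1-\gamma_o}\ge1. \tag{2}$$
Their advisor solves the second batch optimally. This makes no difference, since the algorithm can also solve it optimally without advice.

**Corollary 6.** *With two batches, (2) is the exact tradeoff for every problem in Theorem 2.*

### 2.3 A better tradeoff

To improve the tradeoff for the whole class, it now suffices to consider matching. Fix $0<R\le1-1/e$. Let $r=1-R$, $L=\ln(1/r)$ and $A=L-R$, and define
$$\mu=\inf_{0<t<1}\left\{\frac At-\frac{(e^{-t}-r)^+}{1-t}\right\},\qquad \kappa=\frac1{1+\mu},\qquad C=1-\kappa A.$$
The curve of [10] is $1-A$, which corresponds to $\kappa=1$. Our algorithm is primal-dual, as in [3, 4, 10]. The gain comes from discounting prices by $\kappa$ in the comparison with the advisor.

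**Lemma 7.** *We have $0\le\mu\le A$, and $\mu>0$ if $R<1-1/e$.*

*Proof.* Letting $t\to1$ gives $\mu\le A$. For $t\ge L$, the expression in braces is $A/t$. For $t<L$, multiplying it by $t(1-t)$ gives
$$e^{-L}-(1-t)(1-L)-te^{-t}.$$
Let $s=\min\{L,-\ln(1-t)\}$, so that $t<s\le1$. Since $e^{-L}\ge e^{-s}(1+s-L)$ and $1-t\le e^{-s}$, the displayed quantity is at least $se^{-s}-te^{-t}>0$. Hence $\mu\ge0$.

If $L<1$, the expression in braces extends to a positive continuous function on $(0,1]$ that tends to infinity at 0. Its infimum is then positive. □

The algorithm divides each offline vertex into *slices*. Initially a vertex is a single unrecommended slice. A slice has a filled fraction $x$ and a payment $S$, both initially 0. Write $U=x-S$ and $W=x-\kappa S$.

> **Algorithm $\mathcal M(R)$.** When a query of supply $s$ arrives:
>
> 1. For each vertex to which $\mathcal O$ sends an amount $a>0$, cut a *new* slice of capacity $a$ from its unrecommended slice. The new slice inherits $x$ and $S$.
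> 2. At price $\beta\ge0$, an adjacent slice of weight $w$ sets $p=\beta/w$. It demands its capacity times the least $\Delta\ge0$ such that
> $$U+(1-p)\Delta+p\ge R \tag{3}$$
> and, if the slice is new,
> $$W+(1-\kappa p)\Delta+\kappa p\ge C. \tag{4}$$
> 3. If the total demand at price 0 is at most $s$, use $\beta=0$. Otherwise use a price at which the total demand equals $s$.
> 4. Meet all demands. For each adjacent slice, add $\Delta$ to $x$ and $p\Delta$ to $S$.

*Figure 2: An $(R,C)$-balanced algorithm for vertex-weighted matching.*

Assume inductively that $0\le U\le W$. A slice has positive demand only if $p<R$ or $p<C/\kappa$, and $C/\kappa=1+\mu-A\le1$. So the demands are well defined, continuous in $\beta$, and zero for large $\beta$. The price in step 3 therefore exists. Moreover, $U$ and $W$ never decrease, and $0\le U\le W$ is preserved.

**Lemma 8.** *Every slice always satisfies $x\le1$ and $r+U\ge e^{x-1}$.*

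*Proof.* Primes denote values after a purchase with $\Delta>0$. First suppose that (3) is tight. Then $r+U'=1-p\le1$, and
$$r+U=(r+U')(1-\Delta)\le(r+U')e^{-\Delta}.$$
So $(r+U)e^{-x}$ does not decrease. Together with $r+U'\le1$, this preserves both claims.

Otherwise the slice is new and (4) is tight. All its earlier purchases were of the first kind, so $U\ge r(e^x-1)$. Hence $S\le x-r(e^x-1)\le A$, and
$$1-x'=\frac{\kappa(A-S)+\kappa px}{1-\kappa p}\ge0.$$
Put $t=1-\Delta$. Tightness of (4) gives $t(1-\kappa p)=\kappa A+W$. Thus $0<t<1$, and
$$1-p=\frac At-\mu+\frac W{\kappa t}\ge\frac{e^{-t}-r}{1-t}+\frac Ut.$$
Using $te^{-t}\le1/e\le r$, we conclude that
$$r+U'=r+U+(1-p)(1-t)\ge e^{-t}+\frac Ut\ge e^{-t}+e^{-t}(e^x-1)=e^{x'-1}.\qquad\square$$

**Theorem 9.** *Algorithm $\mathcal M(R)$ is $(R,C)$-balanced. Hence $(R,C)$ is attainable for every problem in Theorem 2.*

*Proof.* The allocation is feasible by Lemma 8. Let query $j$ have supply $s_j$ and price $\beta_j$. Below, $c$ and $w$ denote the capacity and weight of a slice, and unindexed sums run over the final slices.

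By step 3, $\sum cwS=\sum_js_j\beta_j$. The revenue $\sum cwx$ therefore equals both
$$\sum cwU+\sum_js_j\beta_j\qquad\text{and}\qquad\sum cwW+\kappa\sum_js_j\beta_j.$$
By (3), $wU+\beta_j\ge Rw$ whenever a slice is adjacent to query $j$. Summing over an optimal matching shows that the first expression is at least $R\cdot\mathrm{OPT}$.

By (4), $wW+\kappa\beta_j\ge Cw$ for each slice cut at query $j$, and these slices have total capacity at most $s_j$. So the second expression is at least $C\cdot V_{\mathcal O}$. □

## 3 Online Load Balancing and Resource Allocation

In load balancing, each job has a load on each server, and the goal is to minimize the largest total load. In resource allocation [12], each job must be given one of several sets of servers. The cost is the sum of the serving costs and of a one-time activation cost for each server used. This includes set cover, facility location and generalized Steiner tree.

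Both $\mathcal O$ and $\mathcal P$ are now online algorithms. Let $a_t$ and $b_t$ be their costs after $t$ jobs, and let $T$ be the last step. A *strategy* sees $(a_t,b_t)$ and follows one of the two on job $t$.

Let $\hat a$ be the value of $a_t$ at the last step at which the strategy follows $\mathcal O$, or 0 if there is none. Define $\hat b$ in the same way for $\mathcal P$. As observed in [12], the strategy costs at most $\hat a+\hat b$ in both problems.

Let $k=1.1996\ldots$ solve $k=\coth k$, and put
$$s=(k^2-1)/4,\qquad \alpha=e\sqrt s=0.9007\ldots$$

**Theorem 10.** *Let $\gamma_p,\gamma_o\ge1$. For load balancing, and for resource allocation, a randomized $(\gamma_p,\gamma_o)$-balanced algorithm exists for every pair $\mathcal P,\mathcal O$ if and only if*
$$(\gamma_p-1)(\gamma_o-1)\ge\alpha^2.$$
*The condition is necessary even for unweighted set cover.*

The number $1+\alpha$ is the ratio of Wang and Wong [17] for online fractional vertex cover. Lu [11] proved that ratio optimal on bipartite graphs, against a minimum vertex cover. Here the benchmark is one of two solutions that the algorithm can observe, and we give a self-contained lower bound for this case.

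Both directions use the same functions. Let $H(x)=s+x(1-x)$. Since $\ln\frac{k+1}{k-1}=2k$, direct integration gives $\int_0^1H^{-1}=4$ and $\int_0^1H^{-2}=2/s$. Define
$$G(x)=\alpha\exp\Big(-\int_x^1\frac{1-t}{H(t)}\,dt\Big),\qquad F=\frac HG,\qquad p=\frac{1-x}{F},\qquad q=\frac xG.$$
By the symmetry of $H$, we have $G(0)=\alpha e^{-2}$, and so $F(0)=G(1)=\alpha$. Differentiation gives
$$G'=p,\quad F'=-q,\quad p'=-\frac{1-pq}{F},\quad q'=\frac{1-pq}{G},\quad\text{where } 1-pq=\frac sH>0. \tag{5}$$

### 3.1 The algorithm

The next lemma is the water-filling and threshold rounding of [17], applied to the two cost sequences.

**Lemma 11.** *Some randomized strategy has $\mathbb E\hat a\le\alpha b_T$ and $\mathbb E\hat b\le\alpha a_T$ on every nondecreasing sequence.*

*Proof.* Keep a level $x\in[0,1]$, initially arbitrary. For each point of $(0,a]$, let $X$ be the highest level since that point was added. For each point of $(0,b]$, let $Y$ be the lowest. In each step, process the two increases one after the other.

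- If $a$ grows by $\delta$, lower the level to the least $x'\in[0,x]$ with $\int_0^b(Y-x')^+\le\delta G(x')$. The new points get $X=x'$.
- If $b$ grows by $\delta$, raise the level to the greatest $x'\in[x,1]$ with $\int_0^a(x'-X)^+\le\delta F(x')$. The new points get $Y=x'$.

We claim that $\int_0^b(1-Y)\le\int_0^aG(X)$ at all times. The first update preserves this by definition. In the second, the left side grows by $\delta(1-x')$. If $x'<1$, the constraint defining $x'$ is tight. Since $G$ is concave, the right side then grows by at least $p(x')\,\delta F(x')=\delta(1-x')$. This proves the claim. Symmetrically, $\int_0^aX\le\int_0^bF(Y)$.

Draw $\theta$ uniformly from $[0,1]$ once, and follow $\mathcal O$ whenever $\theta<x$. Then
$$\mathbb E\hat a\le\int_0^{a_T}X\le F(0)\,b_T,\qquad \mathbb E\hat b\le\int_0^{b_T}(1-Y)\le G(1)\,a_T.\qquad\square$$

### 3.2 A tight example

The hard input is generated by a random walk that tracks the probability that $\mathcal O$ will be the benchmark. Costs of each algorithm give rise to costs of the other. The rates are chosen so that all generations of costs have the same expected size in the limit.

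**Lemma 12.** *For every $0<\alpha'<\alpha$ there is a finitely supported distribution over nondecreasing sequences, each labeled with a winner, such that*
$$\mathbb E[a_T;\mathcal O\text{ wins}]\le\frac1{2\alpha'},\qquad \mathbb E[b_T;\mathcal P\text{ wins}]\le\frac1{2\alpha'},$$
*while every strategy has $\mathbb E[\hat b;\mathcal O\text{ wins}]+\mathbb E[\hat a;\mathcal P\text{ wins}]\ge1$.*

*Proof.* Fix integers $n$ and $K$. Let $x_j=j/(n+1)$, $p_j=p(x_j)$ and $q_j=q(x_j)$.

*The walk.* There are states $j{\uparrow}$ for $1\le j\le n+1$, with value $U_j=1/(1+p_j)$. There are also states $j{\downarrow}$ for $0\le j\le n$, with value $D_j=q_j/(1+q_j)$. By (5), both sequences of values increase, and $D_j<U_j$.

For $1\le j\le n$, the walk moves from $j{\uparrow}$ to $(j+1){\uparrow}$ or $j{\downarrow}$, and from $j{\downarrow}$ to $(j-1){\downarrow}$ or $j{\uparrow}$. The probabilities are chosen to make the value a martingale. The walk stops at value $U_{n+1}=1$, where $\mathcal O$ wins, or at value $D_0=0$, where $\mathcal P$ wins.

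*The costs.* The cost $a_t$ is the total mass of the $\mathcal O$-*pieces* born so far, and $b_t$ is the total mass of the $\mathcal P$-pieces. The former are born at down states and the latter at up states. The walk starts at a uniformly random nonterminal state, with one piece of generation 0 whose mass is fixed below.

A piece of mass $m$ and generation less than $K$ has children of the next generation, as follows.

- An $\mathcal O$-piece born at $i{\downarrow}$ has a child at its first later visit to $j{\uparrow}$, for each $j=i,\dots,n$. The child's mass $m'$ is defined by
$$m\Big(1-\frac{U_j}{U_{j+1}}\Big)=m'\Big(1-\frac{1-U_j}{1-D_j}\Big).$$
- A $\mathcal P$-piece born at $j{\uparrow}$ has a child at its first later visit to $i{\downarrow}$, for each $i=j,\dots,1$. The child's mass $m'$ is defined by
$$m\Big(1-\frac{1-D_i}{1-D_{i-1}}\Big)=m'\Big(1-\frac{D_i}{U_i}\Big).$$

The common value of the two sides is the *birth charge*. We lay it on both parent and child. When the walk stops, each piece of the winner also gets a *final charge* equal to its mass.

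The steps of the sequence are the times at which pieces are born. The number of pieces is bounded, so only finitely many sequences occur.

*Every strategy pays the charges.* We claim that at any time, given the history, the expected present and future charges on a piece total at most its mass $m$.

Consider an $\mathcal O$-piece. Let $j{\uparrow}$ be the next state in its list, counting the present step and including $(n+1){\uparrow}$. The current value $\pi$ is at most $U_j$. By optional stopping, the walk reaches $l{\uparrow}$ with probability $\pi/U_l$ for each $l\ge j$. The expected charges, other than that for the piece's own birth, are therefore at most
$$m\pi\Big(1+\sum_{l=j}^n\Big(\frac1{U_l}-\frac1{U_{l+1}}\Big)\Big)=\frac{m\pi}{U_j}\le m.$$
At a birth in $i{\downarrow}$ this bound is $mD_i/U_i$, and the birth charge is at most $m(1-D_i/U_i)$. The claim follows for $\mathcal O$-pieces. The case of $\mathcal P$-pieces is symmetric.

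Fix the strategy's coins. Say that following an algorithm *buys* all its existing pieces, and that the winner's remaining pieces are bought at the end. Every charge lies on a piece that has been bought by the time the charge is made. Apply the claim to each piece at its purchase time. This shows that the expected mass bought is at least the expected total charge, with each charge counted once. Subtracting the winner's mass gives
$$\mathbb E[\hat b;\mathcal O\text{ wins}]+\mathbb E[\hat a;\mathcal P\text{ wins}]\ge\mathbb E[\text{total birth charge}]. \tag{6}$$

*The size of a generation.* For one generation, let $A_i$ be $D_i$ times the expected mass born at $i{\downarrow}$. Let $B_j$ be $1-U_j$ times the expected mass born at $j{\uparrow}$. This generation contributes $\sum_iA_i$ to $\mathbb E[a_T;\mathcal O\text{ wins}]$ and $\sum_jB_j$ to $\mathbb E[b_T;\mathcal P\text{ wins}]$.

The expected birth charges of its children at $j{\uparrow}$ and at $i{\downarrow}$ are
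$$(p_j-p_{j+1})\sum_{i\le j}A_i\qquad\text{and}\qquad(q_i-q_{i-1})\sum_{j\ge i}B_j. \tag{7}$$
Multiplying these by $p_j/(1-p_jq_j)$ and by $q_i/(1-p_iq_i)$, respectively, gives $B_j$ and $A_i$ for the next generation.

We now find a fixed point of this map in the limit $n\to\infty$. Let
$$u(x)=H(x)\int_0^x\frac{t\,dt}{H(t)^2},\qquad M=\frac uG,\qquad N=\frac{1-u}F.$$
Then $u(0)=0$, $u(1)=1$ and $Hu'=x+(1-2x)u$. It follows that
$$M'=\frac{qN}G,\qquad -N'=\frac{pM}F,\qquad M(0)=N(1)=0,\qquad M(1)=N(0)=\frac1\alpha.$$
Since $M\ge0$, we have $-N'\ge0$, and hence $N\ge0$ and $M'\ge0$.

Choose the initial masses so that generation 0 has $(n+1)A_i=M'(x_i)$ and $(n+1)B_j=-N'(x_j)$. Keep $K$ fixed and let $n\to\infty$. By (5), (7) and the convergence of Riemann sums, every later generation satisfies the same equations up to a uniform $o(1)$.

Thus $\mathbb E[a_T;\mathcal O\text{ wins}]$ and $\mathbb E[b_T;\mathcal P\text{ wins}]$ both tend to $(K+1)/\alpha$. The right side of (6) tends to
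$$K\int_0^1(-p'M+q'N)=K\int_0^1\frac s{H^2}=2K.$$
Take $K$ large, then $n$ large, and rescale the masses. □

*Proof of Theorem 10.* For sufficiency, let $\tau=\alpha/(\gamma_o-1)$ and apply Lemma 11 to $(a_t,\tau b_t)$. The expected cost is at most $a_T+\mathbb E\hat b\le\gamma_oa_T$. It is also at most $b_T+\mathbb E\hat a\le(1+\alpha\tau)b_T\le\gamma_pb_T$.

For necessity, we turn a balanced algorithm into a strategy for any given finite family of sequences.

In load balancing, job $t$ can use only two fresh servers. It has load $a_t$ on the first and $b_t$ on the second. Algorithm $\mathcal O$ always takes the first available server and $\mathcal P$ the last. If $\mathcal O$ wins, we finish by sending, for each second server, a job of load $a_T$ that can run only there. Then $\mathcal O$ costs $a_T$, and the algorithm costs at least $a_T+\hat b$. The ending in which $\mathcal P$ wins is symmetric.

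In set cover, suppose first that all $a_t$ and $b_t$ are positive integers. The sets are the vertices of a complete bipartite graph, each side larger than every $a_T+b_T$. The elements are its edges. Algorithm $\mathcal O$ takes left endpoints and $\mathcal P$ takes right endpoints.

Step $t$ presents the edges between the first $a_t$ left vertices and the first $b_t$ right vertices. Any cover contains one of these two groups entirely, and this defines the strategy's choice. If $\mathcal O$ wins, we finish by presenting all edges at the first $a_T$ left vertices. Again $\mathcal O$ costs $a_T$, and the algorithm costs at least $a_T+\hat b$. The other ending is symmetric. Real sequences reduce to positive integer ones by scaling and rounding, with vanishing error.

In both problems the strategy satisfies $\mathbb E\hat b\le(\gamma_o-1)a_T$ and $\mathbb E\hat a\le(\gamma_p-1)b_T$. Apply this to the sequences of Lemma 12, with $b_t$ multiplied by any $\tau>0$. We obtain
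$$\frac{\gamma_o-1}{\tau}+(\gamma_p-1)\tau\ge2\alpha'.$$
Taking the infimum over $\tau$ and letting $\alpha'\to\alpha$ completes the proof. □

## 4 Conclusion

In large markets, varying bids, free disposal, concave returns and multiple slots do not change the cost of relying on uncertain advice. Any further improvement for vertex-weighted matching applies to all of these models, and an impossibility result for any of them applies to matching.

Two questions remain. The first is to find the common optimal curve for unrestricted arrivals, which lies between Theorem 9 and the bound (2). The second is whether the reduction extends to all concave objectives with diminishing returns [14].

## A Rounding Lemmas for Section 2

**Lemma 13.** *Let $X$ be a sum of independent random variables with values in $[0,\eta B]$, where $\eta\le1$. Then $\mathbb E\min\{B,X\}\ge(1-\sqrt\eta)\min\{B,\mathbb EX\}$.*

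*Proof.* After scaling $X$ down, we may assume that $\mu=\mathbb EX\le B$. The variance of $X$ is at most $\eta B\mu$. It suffices to show that $\mathbb E(X-B)^+\le\sqrt\eta\,\mu$.

If $\mu\le B/2$, the inequality $(X-B)^+\le(X-\mu)^2/(4(B-\mu))$ gives the bound $\eta\mu/2$. Otherwise,
$$\mathbb E(X-B)^+\le\tfrac12\,\mathbb E|X-\mu|\le\tfrac12\sqrt{\eta B\mu}\le\sqrt\eta\,\mu.\qquad\square$$

**Lemma 14.** *A tuple attainable for unit matching is attainable for vertex-weighted matching by deterministic algorithms, with the same number of batches.*

*Proof.* Choose a unit $u$ that is small compared with every capacity. Replace a vertex of capacity $c$ by $\lfloor c/u\rfloor$ unit copies of the same weight. Replace a query of supply $s$ by $m=\lceil s/u\rceil$ independent trials. Each trial presents, with probability $s/(mu)$, a unit query adjacent to all copies of the original neighbors.

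Suppose an advisor sends $a_i$ to vertex $i$. On each presented query it independently picks $i$ with probability $a_i/s$. It recommends a copy of $i$ that it has not used before, if one remains.

Simulate the unit matching algorithm on this random instance. Send to vertex $i$ an amount equal to $u$ times the expected amount that these trials send to its copies. This allocation is deterministic, online and feasible. Its revenue is $u$ times the expected simulated revenue.

Apply Lemma 13 to each vertex. It shows that $u$ times the expected simulated value of an advisor is at least $1-o(1)$ times its true value, as $u/\min c\to0$. Treating an optimal matching as one more advisor gives the same bound for the optimum. Taking expectations in the unit algorithm's guarantee proves the lemma. □
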